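\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pn}{\mathbf{P}}
\newcommand{\Pu}{\mathbf{P}_{\text{uni}}}
\newcommand{\Pp}{\mathbf{P}_{\text{plant},\pi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\dtv}{d_{\sf TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Fluctuations of the Number of Solutions\\ for Flat Satisfiability Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the limiting distribution of the number of points of $\F^n$ that avoid $\Delta n$ random flats of codimension $k$. The satisfiable phase contains a second threshold, at $\Delta_k^*\sim 2^{k-1}/k$. Above it, the fluctuations are Gaussian, although their normalized moments of high order diverge. Below it, they are exponentially smaller than the standard deviation, and semistable. We extend this description to the likelihood ratio of the lightly planted model, and find the best advantage of a test up to a constant factor. The proofs rest on a central limit theorem and a two-sided $L^1$ inequality for the sum of an arbitrary function over a random affine subspace. We deduce as well that the number of words of a given weight in a random linear code is asymptotically normal.
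\end{abstract}

\section{Introduction}

The number of solutions of a random constraint satisfaction problem is of interest both in probability and in statistics. It vanishes past the satisfiability threshold and, divided by its mean, it is the likelihood ratio of the planted model. Its law therefore determines the performance of the best test for a planted solution. This law is known for few models, see \citet{Cha24} and the references there.

\citet{BerEll19} introduced the $k$-{\sf FLAT} problem, whose solutions are the points of $\F^n$ lying on none of $m=\Delta n$ random flats of codimension $k$. They computed two moments of the number $Z$ of solutions, and deduced that satisfiability and detection share a threshold $\Delta_k\sim 2^k\log 2$. To leading order, these two moments are those of a Poisson variable. We ask here whether $Z$ really fluctuates like one and, correspondingly, whether the second moment gives the right bound on the advantage of a test.

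We show that for $k\ge2$ the answer changes at an explicit density $\Delta_k^*\sim 2^{k-1}/k$. For $\Delta_k^*<\Delta<\Delta_k$, the variable $(Z-\E Z)/\sqrt{\E Z}$ is asymptotically standard normal. At $\Delta_k^*$ it is normal with variance $1/2$. For $1/k<\Delta<\Delta_k^*$ it is exponentially small, and at the right scale its limits are semistable laws whose index sweeps the interval $(0,2)$. In this phase the fluctuations come from the shortest linear relations among the equations of the flats. When the solution is only lightly planted, the likelihood ratio has one more transition. That one is of the kind found in the random energy model by \citet{BovKurLow02}, see also \citet{Jan10}. The transition at $\Delta_k^*$ is due to the linear structure, and would be absent if the $2^n$ points were solutions independently of one another.

The closest earlier work concerns the number of words of a given weight in a random linear code. \citet{LinMos20} computed its moments, and \citet{Sam24} extended the range of their estimates. When the mean is exponentially large, only finitely many normalized moments stay bounded, so these results do not identify a limit law. In the parallel setting of random lattices, the central limit theorem of \citet{StrSod19} assumes a subexponential mean. We get past this obstacle with a criterion for the sum of \emph{any} function over a random affine subspace to be nearly Gaussian: the function, its Fourier transform and its Gowers $U^3$ norm should be small. Applied to codes, it shows that the weight counts are asymptotically normal, despite their moments.

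Bounds on the advantage of a test are known in information theory as soft covering and leftover hash lemmas \citep{Hay13}. The exact exponent for independent codewords is due to \citet{YagCuf19}, and \citet{RegChe26} give a converse that is tight up to a constant under four-wise independence. Random affine maps over $\F$ are only three-wise independent. We prove for them a two-sided bound with absolute constants, valid for every noise distribution. It contains a Fourier term that has no counterpart in the independent case.

The model and the critical densities are described in Section~\ref{SEC:desc}. The general central limit theorem is given in Section~\ref{SEC:clt}, and the limit laws for flat satisfiability in Section~\ref{SEC:fluct}. We study the advantage of tests in Section~\ref{SEC:adv}, and random linear codes in Section~\ref{SEC:codes}. The proofs are collected in the appendix.

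\section{Problem description}
\label{SEC:desc}

\subsection{Solutions and likelihood ratios}

We use the models of \citet{BerEll19}. Under $\Pu$, the flats $V_1,\ldots,V_m$ of codimension $k$ in $\F^n$ are independent and uniform, and $Z=|\F^n\setminus\bigcup_jV_j|$. Under $\Pp$, a uniform point $x^*$ is drawn first. Each flat is then, independently, uniform among those avoiding $x^*$ with probability $\pi$, and uniform otherwise. We fix $k\ge1$ and $\pi\in(0,1]$, and exclude the case $k=\pi=1$ of noiseless linear equations. Let
$$K=2^k-1\,,\qquad \theta=\frac{\pi}{K}\in(0,1)\,,\qquad \zeta=\frac{1-\pi}{1+\theta}\in[0,1)\,.$$
If $w(x)$ is the number of flats that avoid $x$, the likelihood ratio and the total variation distance are
\begin{equation}
\label{EQ:LR}
L=\frac{\Pp}{\Pu}(V)=2^{-n}\sum_{x\in\F^n}(1-\pi)^{m-w(x)}(1+\theta)^{w(x)}\,,\qquad \dtv=\tfrac12\E|L-1|\,.
\end{equation}
For $\pi=1$ we have $L=Z/\E Z$. We study the law of $L$ under $\Pu$ when $n\to\infty$ and $m/n\to\Delta>0$. Implicit constants may depend on $k$, $\pi$ and $\Delta$. Convergence in law is written $\Rightarrow$, and $\cG$ is a standard normal variable.

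\subsection{Sums over a random affine subspace}

Let $A\in\F^{N\times n}$ and $b\in\F^N$ be independent and uniform. For $f:\F^N\to\mathbb R$, let
$$S(f)=\sum_{x\in\F^n}f(Ax+b)\,.$$
We use two measures on $\F^N$. The measure $\mu$ gives mass $2^{n-N}$ to each point, and $\nu$ gives mass $2^{-n}$. The Fourier transform is normalized by
$$\hat f(u)=\int f(y)(-1)^{u\cdot y}\,d\mu(y)\,,\qquad f(y)=\int\hat f(u)(-1)^{u\cdot y}\,d\nu(u)\,.$$
Norms of functions always refer to $\mu$, and norms of Fourier transforms to $\nu$. Thus $\|f\|_2=\|\hat f\|_2$, $\|\hat f\|_\infty\le\|f\|_1$ and $\|f\|_\infty\le\|\hat f\|_1$. Summing the inversion formula over $x$ gives
\begin{equation}
\label{EQ:poisson}
S_0(f):=S(f)-\hat f(0)=\sum_{u\ne0\,:\,A^\top u=0}\hat f(u)(-1)^{u\cdot b}\,.
\end{equation}
Each $u\ne0$ appears in this sum with probability $2^{-n}$, and the signs are centered and orthogonal. Hence $\E S_0(f)=0$ and
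\begin{equation}
\label{EQ:basic}
\E|S_0(f)|\le2\|f\|_1\,,\qquad \E[S_0(f)S_0(g)]=\int_{u\ne0}\hat f\hat g\,d\nu\,,\qquad \E|S_0(f)|\le\|\hat f\|_1\,.
\end{equation}

For flats we take $N=km$, and cut vectors and matrices into $m$ blocks of $k$ rows. The weight $|y|$ is the number of nonzero blocks of $y$. We define $F(y)=F_{|y|}$, where $F_w=2^{-n}(1-\pi)^{m-w}(1+\theta)^w$.

\begin{lemma}
\label{LEM:rep}
With probability at least $1-m2^{k-n}$, all the blocks $A_j$ have rank $k$. Conditionally on this event, the flats $V_j=\{x:A_jx+b_j=0\}$ have distribution $\Pu$, and $L=S(F)$. Moreover,
$$\hat F(u)=(-\theta)^{|u|}\,,\qquad 2\dtv=\E|S_0(F)|+O(m2^{-n})\,.$$
\end{lemma}

We write $\sigma^2=\|F\|_2^2=2^{-n}(1+K\theta^2)^m$. The variance of $S(F)$ is $\sigma^2-2^{-n}$, and $\sigma^2=1/\E Z$ when $\pi=1$.

\subsection{Critical densities}

The likelihood ratio is a sum over points by \eqref{EQ:LR}. It is also, by \eqref{EQ:poisson}, a sum over \emph{relations}, the nonzero vectors $u$ with $A^\top u=0$. Let $W_w$ be the sphere of vectors of weight $w$, of size $\binom mwK^w$, and set
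$$\mu_w=\mu(W_w)\,,\quad \nu_w=\nu(W_w)\,,\quad z_n=\max\{w:\mu_w\ge1\}\,,\quad w_n=\min\{w:\nu_w\ge1\}\,.$$
Here $\mu_w$ is the expected number of points that avoid exactly $w$ flats, and for $w\ge1$, $\nu_w$ is the expected number of relations of weight $w$. The integer $w_n$ is defined for large $n$ when $\Delta>1/k$.

Let $H(\delta)=-\delta\log(\delta/K)-(1-\delta)\log(1-\delta)$ and $D(\delta)=k\log2-H(\delta)$. The masses of $|\hat F|^s$ and of $F^s$ concentrate at the relative weights
$$\delta_s=\frac{K\theta^s}{1+K\theta^s}\qquad\text{and}\qquad\eta_s=\frac{K}{K+\zeta^s}\,.$$
The densities at which such relations appear, and such points disappear, are
$$\Delta_s^-=\frac{\log2}{H(\delta_s)}\quad(s\ge0)\,,\qquad\qquad\Delta_s^+=\frac{\log2}{D(\eta_s)}\quad(s>0)\,.$$
The first increases continuously with $s$, from $1/k$ to $\infty$. The second is continuous and decreasing if $\pi<1$. If $\pi=1$ it is constant, equal to the satisfiability threshold $\Delta_k=-\log2/\log(1-2^{-k})$.

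\begin{lemma}
\label{LEM:order}
It holds that $1/k=\Delta_0^-<\Delta_1^-<\Delta_2^-<\Delta_2^+\le\Delta_1^+$.
\end{lemma}

The inequality $\Delta_2^-<\Delta_2^+$ is a strict case of the entropic uncertainty principle \citep{Hir57}. For $\pi=1$ we write
$$\Delta_k^*=\Delta_2^-=\frac{\log 2}{H(2^{-k})}\,,$$
which is equivalent to $2^{k-1}/k$ for large $k$. For instance $(\Delta_k^*,\Delta_k)\approx(0.83,2.41)$ for $k=2$, and $(1.12,5.19)$ for $k=3$.

\section{A central limit theorem for affine subspaces}
\label{SEC:clt}

In this section $N$, $n$ and $f$ are arbitrary. The Gowers norm of $f$ \citep{Gow01}, taken with respect to $\mu$, is given by
$$\|f\|_{U^3}^8=\int\prod_{\omega\in\{0,1\}^3}f(y_0+\omega_1y_1+\omega_2y_2+\omega_3y_3)\,d\mu^{\otimes4}(y_0,\ldots,y_3)\,.$$
As in \citet{Rog55} and \citet{LinMos20}, we sort the terms of $\E S(f)^p$ by their linear dependencies. For a subspace $U\subset\F^p$ of dimension $r$, let $U^N$ be the set of $(y_1,\ldots,y_p)\in(\F^N)^p$ such that $(y_{1,a},\ldots,y_{p,a})\in U$ for each coordinate $a\le N$. We define
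\begin{equation}
\label{EQ:T}
T_U(f_1,\ldots,f_p)=2^{r(n-N)}\sum_{y\in U^N}\prod_if_i(y_i)=2^{-(p-r)n}\sum_{u\in(U^\perp)^N}\prod_i\hat f_i(u_i)\,,
\end{equation}
where the second equality is Fourier inversion, and $T_U(f)=T_U(f,\ldots,f)$. For example, $\|f\|_{U^3}^8=T_U(f)$ when $U\subset\F^8$ is the space of affine functions on $\F^3$. This space is self-dual, so the Gowers norm is given by the same formula with $\hat f$ and $\nu$.

We call $U$ a \emph{pairing} if it is defined by the equations $y_i=y_j$ over the pairs of a perfect matching of $[p]$. In that case $T_U(f)=\|f\|_2^p$. All the other terms are controlled by
$$\eps(f)=\max\big\{\|f\|_\infty,\ \|\hat f\|_\infty,\ \|f\|_{U^3}\big\}\,.$$

\begin{lemma}
\label{LEM:T}
If $\|f\|_2\le1$ and $\eps(f)\le1$, then $|T_U(f)|\le\eps(f)$ for every $U$ that is not a pairing.
\end{lemma}

The role of the Gowers norm here is close to that of the stabilizer entropy in the work of \citet{BitLeo25}, where it dominates the generalized stabilizer purities of a quantum state. Summing over $U$ gives the following.

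\begin{theorem}
\label{THM:clt}
For each $p\ge1$ there is a constant $C_p$ such that, for all $N$, $n$ and all $f$ with $\|f\|_2\le1$ and $\eps(f)\le1$,
$$\big|\E S(f)^p-\|f\|_2^p\,\E\cG^p\big|\le C_p\,\eps(f)\,.$$
The same bound holds if $b$ is set to $0$.
\end{theorem}

The two supremum norms alone would not suffice. If $Q$ is a nondegenerate quadratic form and $N=2n$, the function $f=2^{-n/2}(-1)^Q$ has $\|f\|_2=1$ and $\|f\|_\infty=\|\hat f\|_\infty=2^{-n/2}$, yet $S(f)^2$ is always $0$ or a power of $2$.

In our applications $\hat f$ has very large values, on vectors that are unlikely to be relations. They can be discarded, at the price of their share of the variance.

\begin{proposition}
\label{PRO:trunc}
Consider a sequence of functions $f$ with $\|f\|_2\le1$, and of sets $B\subset\F^N$, such that
$$\|f\|_\infty+\|f\|_{U^3}+\|\hat f\one_B\|_1+\|\hat f\one_{B^c}\|_\infty\to0\,,\qquad\|\hat f\one_{B^c}\|_2^2\to\kappa\,.$$
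Then $S_0(f)\Rightarrow\sqrt\kappa\,\cG$ and $\E|S_0(f)|\to\sqrt\kappa\,\E|\cG|$. The same holds if $b$ is set to $0$.
\end{proposition}

\section{Fluctuation thresholds}
\label{SEC:fluct}

\subsection{Gaussian phase}

The method of moments cannot be applied to $L$ itself. Two given flats have a linear form in common with probability of order $2^{-n}$, and this moves the conditional mean of $L$ by about $\pm\theta^2$. When $\sigma$ is exponentially small, the high moments of $(L-1)/\sigma$ therefore diverge. Proposition~\ref{PRO:trunc} allows us to ignore such events.

\begin{theorem}
\label{THM:gauss}
Under $\Pu$, the following limits hold, together with convergence of the first absolute moments.
\begin{itemize}
\item For $\Delta_2^-<\Delta<\Delta_2^+$, $\ (L-1)/\sigma\Rightarrow\cG$.
\item For $m=\Delta_2^-n+o(\sqrt n)$, $\ (L-1)/\sigma\Rightarrow\cG/\sqrt2$.
\item For $k\ge2$, $\ (Z-\E Z)/\sqrt{\E Z}\Rightarrow\cG$ as soon as $\Delta>\Delta_k^*$ and $\E Z\to\infty$.
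\end{itemize}
\end{theorem}

The last statement is the case $\pi=1$ of the first, extended to the edge of the satisfiable phase. At $\Delta_2^-$, half of the variance is carried by relations that a typical instance does not have.

\subsection{Semistable phases}

Outside of this range, the fluctuations are driven by a few extreme relations or points. Let $R_{w,e}$ be the number of relations $u$ of weight $w$ with $u\cdot b=e$, and let $Z_w=S(\one_{W_w})$.

\begin{lemma}
\label{LEM:poisson}
Let $w=w(n)$ satisfy $w/m\to\delta$, and let $j$ range over a fixed finite set of integers.
\begin{itemize}
\item If $0<\delta<\delta_0$ and $\nu_{w+j}\to\lambda_j\in(0,\infty)$, the variables $R_{w+j,e}$, $e\in\F$, converge jointly to independent Poisson variables with means $\lambda_j/2$.
\item If $\delta_0<\delta\le1$, $(k,\delta)\ne(1,1)$ and $\mu_{w+j}\to\lambda_j\in(0,\infty)$, the variables $Z_{w+j}$ converge jointly to independent Poisson variables with means $\lambda_j$.
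\end{itemize}
\end{lemma}

This is the analogue of the Poisson law for short vectors in a random lattice \citep{Sod11}. It leads to the remaining limit laws.

\begin{theorem}
\label{THM:stable}
Under $\Pu$, the following holds, where all the $P_j$ and $P_j'$ are independent Poisson variables.
\begin{itemize}
\item For $\Delta<1/k$, $L=1$ with probability tending to $1$.
\item For $\Delta=\Delta_s^-$ with $0<s<2$, along any subsequence on which $\nu_{w_n}\to\lambda$,
$$\frac{L-1}{\theta^{w_n}}\Rightarrow\sum_{j\in\mathbb Z}\theta^j(P_j-P_j')\,,\qquad\E P_j=\E P_j'=\tfrac12\lambda\theta^{-sj}\,.$$
\item For $\pi<1$ and $\Delta=\Delta_s^+$ with $1<s<2$, along any subsequence on which $\mu_{z_n}\to\lambda$,
$$\frac{L-1}{F_{z_n}}\Rightarrow\sum_{j\in\mathbb Z}\zeta^j(P_j-\E P_j)\,,\qquad\E P_j=\lambda\zeta^{-sj}\,.$$
\item For $k\ge2$, if $\E Z\to\lambda\in(0,\infty)$, then $Z$ converges to a Poisson variable with mean $\lambda$.
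\end{itemize}
\end{theorem}

The sequences $\nu_{w_n}$ and $\mu_{z_n}$ are bounded and at least $1$, so the theorem describes all the subsequential limits. The two series have semistable laws of index $s$, with infinite variance. For $s<2$, the scale $\theta^{w_n}$ is exponentially smaller than $\sigma$, by \eqref{EQ:binom} in the appendix.

Theorems~\ref{THM:gauss} and~\ref{THM:stable} give the law of $Z$ at every density $\Delta\ne1/k$ of the satisfiable phase. For $\pi<1$, they give that of $L$ for all $\Delta<\Delta_1^+$, except the boundary values $1/k$ and $\Delta_2^+$, which we do not treat.

\section{Optimal advantage of a test}
\label{SEC:adv}

The largest value of $\Pp(\psi=1)-\Pu(\psi=1)$ over all tests $\psi$ is $\dtv$. The three bounds in \eqref{EQ:basic} are the usual ways to control such a distance, see e.g.\ \citet{Deb23}. They can be combined by splitting the function, which leads to
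$$\|f\|_*=\inf\big\{\|f_1\|_1+\|f_2\|_2+\|\hat f_3\|_1\ :\ f-f_1-f_2-f_3\text{ is constant}\big\}\,.$$
We show that this combination is always sharp.

\begin{theorem}
\label{THM:L1}
For all $N$, $n$ and $f:\F^N\to\mathbb R$, it holds that
$$\tfrac13\|f\|_*\le\E|S_0(f)|\le2\|f\|_*\,.$$
\end{theorem}

If a random vector $e$ has density $f$ with respect to $\mu$, and $x$ is uniform, then $\frac12\E|S_0(f)|$ is the total variation distance between $(A,Ax+e)$ and the uniform distribution. The theorem gives this distance within a factor $6$ for every law of $e$. For sums of independent variables, the corresponding classical inequality has only the first two terms \citep{JohSch89}. Our proof adapts the duality and truncation argument of \citet{HaaMus07}. Evaluating $\|F\|_*$ gives the following.

\begin{theorem}
\label{THM:adv}
The distance between $\Pu$ and $\Pp$ satisfies
\begin{itemize}
\item $\dtv\asymp2^{-n}(1+\pi)^m$ for $\Delta<\Delta_1^-$,
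\item $\dtv\asymp\theta^{w_n}$ for $\Delta_1^-<\Delta<\Delta_2^-$,
\item $\dtv\sim\frac12\sigma\,\E|\cG|$ for $\Delta_2^-<\Delta<\Delta_2^+$,
\item $\dtv\asymp F_{z_n}$ for $\Delta_2^+<\Delta<\Delta_1^+$,
\item $\dtv\to1$ for $\Delta>\Delta_1^+$.
\end{itemize}
\end{theorem}

Among these five ranges, the second moment bound $\dtv=O(\sigma)$ is thus of the right order in the Gaussian one only. Below $\Delta_1^-$, the advantage comes from rare instances, and is much larger than the typical value of $|L-1|$. The detection threshold $\Delta_1^+$ is the one predicted by Shannon's channel coding theorem. \citet{BerEll19} had placed it between constant multiples of $2^k/\pi^2$ and $4^k/\pi^2$.

\section{Weights in random linear codes}
\label{SEC:codes}

Let $X$ be the number of vectors of Hamming weight $\ell$ in the kernel of a uniform $(N-n)\times N$ matrix over $\F$. Its mean is $\E X=2^{n-N}\binom N\ell$, and its variance is $(1-2^{n-N})\E X$. We denote by $h_2$ the binary entropy in bits.

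\begin{theorem}
\label{THM:codes}
Let $\gamma,\delta\in(0,1/2)$ satisfy $h_2(\gamma)+h_2(\delta)>1$. If $\ell/N\to\gamma$ and $n/N\to h_2(\delta)$, then
$$\frac{X-\E X}{\sqrt{\E X}}\Rightarrow\sqrt\kappa\,\cG\,,\qquad\kappa=\frac{1}{\arcsin1}\,\arcsin\min\Big\{1,\frac{1-2\delta}{2\sqrt{\gamma(1-\gamma)}}\Big\}\,.$$
\end{theorem}

This covers the whole range of parameters of \citet{LinMos20}. The introduction of their preprint states that $X$ does not converge to a normal variable. Their theorems concern moments and are not affected, but in the sense of convergence in law the limit is normal. Its variance $\kappa$ equals $1$ exactly when $\gamma\le\frac12-\sqrt{\delta(1-\delta)}$, that is, for weights between the Gilbert--Varshamov distance and the first linear programming bound of \citet{MRRW77}. For larger weights, a constant fraction of the variance of $X$ is due to rare codes.

\appendix
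\section{Technical proofs}

Let $\tau_\delta$ be the law on $\F^k$ with mass $1-\delta$ at $0$ and $\delta/K$ at each other point. Its entropy is $H(\delta)$, its divergence from the uniform law is $D(\delta)$, and the mean of any nontrivial character under it is $1-\delta/\delta_0$. Let $\varphi:\F^k\to\mathbb R$ equal $1-\pi$ at $0$ and $1+\theta$ elsewhere, so that $F=2^{-n}\varphi^{\otimes m}$.

\begin{proof}[Proof of Lemma~\ref{LEM:rep}]
The rows of $A_j$ are dependent with probability at most $2^{k-n}$. Given that they are independent, $V_j$ is a uniform flat. As $w(x)=|Ax+b|$, we get $L=S(F)$. Under the uniform law on $\F^k$, the function $\varphi$ has mean $1$, and its product with a nontrivial character has mean $-2^{-k}(\pi+\theta)=-\theta$. This gives $\hat F$. Finally, $S(F)\ge0$ and $\E[S(F)\mid A]=1$, so $\E[|S_0(F)|\mid A]\le2$. The conditioning therefore changes $\E|S_0(F)|$ by at most $2m2^{k-n}$.
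\end{proof}

\begin{proof}[Proof of Lemma~\ref{LEM:order}]
Only $H(\delta_2)>D(\eta_2)$ needs an argument. Let $v=K\theta^2$. Under the uniform law on $\F^k$, we have $\E(\varphi-1)^2=v$ and $\E(\varphi-1)^3=2^{-k}\theta^3(K-K^3)\le0$. Hence $\E[\varphi^2\log\varphi]\le\E[\varphi^2(\varphi-1)]\le2v$. Since $\tau_{\eta_2}$ has density $\varphi^2/(1+v)$,
$$D(\eta_2)\le\frac{4v}{1+v}-\log(1+v)\,,\qquad H(\delta_2)=\log(1+v)+\frac{v}{1+v}\log\theta^{-2}\,.$$
For $k\ge2$ we have $\theta\le1/3$, and $\log(1+v)\ge v/(1+v)$ yields $H(\delta_2)-D(\eta_2)\ge\frac{v}{1+v}(\log9-2)>0$.

For $k=1$, write $\delta_2=(1-a)/2$ and $\eta_2=(1+a')/2$, where $a=\frac{1-\pi^2}{1+\pi^2}$ and $a'=\frac{2\pi}{1+\pi^2}$. For $0<t<1$,
$$H\Big(\frac{1\pm t}{2}\Big)=\log2-\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)}>(1-t^2)\log2\,.$$
As $a^2+a'^2=1$, we obtain $H(\delta_2)+H(\eta_2)>\log2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LEM:T}]
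Write $\eps=\eps(f)$. The matroid of a subspace of $\F^q$ gives to a set of coordinates the dimension of the projection on them as its rank. Its bases are the sets of coordinates that parametrize the subspace freely. Suppose that a subspace $U_0\subset\F^q$ of dimension $d$ has two disjoint bases, and that $\|f_i\|_2\le1$ and $\|f_i\|_\infty\le\eps$. Bounding the factors outside the two bases by $\eps$, and applying the Cauchy--Schwarz inequality to the others, gives
\begin{equation}
\label{EQ:CS}
2^{d(n-N)}\sum_{y\in U_0^N}\prod_i|f_i(y_i)|\le\eps^{q-2d}\,.
\end{equation}
The same bound holds for Fourier transforms, with the normalization $2^{-dn}$.

\medskip\noindent\emph{Reduction to two complementary bases.}
We use two theorems of \citet{Edm65a,Edm65b} on a matroid with ground set $E$ and rank function $\rho$. It has two disjoint bases if $|E\setminus E'|\ge2(\rho(E)-\rho(E'))$ for all $E'\subset E$. Its ground set is a union of two bases if $|E'|\le2\rho(E')$ for all $E'\subset E$.

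Let $\cM$ be the matroid of $U$, with rank function $\rho$. Choose $I\subset[p]$ maximizing $|I|-2\rho(I)$, and let $J=[p]\setminus I$. Comparing $I$ with its subsets shows that the restriction $\cM|I$ has two disjoint bases. Comparing $I$ with its supersets shows that $J$ is a union of two bases of the contraction $\cM/I$. This contraction is the matroid of $U'=\{y_J:y\in U,\ y_I=0\}$, which has dimension $r'=r-\rho(I)$. The complements in $J$ of these two bases are disjoint bases for $U'^\perp$.

In the first sum of \eqref{EQ:T}, fix $y_I$. Then $y_J$ ranges over a coset of $U'^N$. The sum over $y_J$ of the factors indexed by $J$, multiplied by $2^{r'(n-N)}$, is thus $T_{U'}$ evaluated at translates of $f$. Translations preserve $|\hat f|$. By the second formula in \eqref{EQ:T}, and by \eqref{EQ:CS} for $U'^\perp$, this quantity is at most $\eps^{2r'-|J|}$ in absolute value. Applying \eqref{EQ:CS} to the sum over $y_I$, we get
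$$|T_U(f)|\le\eps^{|I|-2\rho(I)}\,\eps^{2r'-|J|}\,.$$
Both exponents are nonnegative integers, so we are done unless both vanish. In that case $I$ is a disjoint union of two bases of $\cM|I$, and $J$ of two bases of $\cM/I$. Hence $[p]$ is a disjoint union of two bases of $\cM$. After reordering the coordinates, $U=\{(x,Mx):x\in\F^r\}$ for an invertible matrix $M$.

\medskip\noindent\emph{The case of two complementary bases.}
Since $U$ is not a pairing, $M$ is not a permutation matrix. One of its rows, say the first, has at least two nonzero entries. Let $\alpha$ be this row, and $\beta$ the first column of $M^{-1}$. As $\sum_j\alpha_j\beta_j=1$, there is an index $j$ with $\alpha_j=\beta_j=1$. There is also $j'\ne j$ with $\alpha_{j'}=1$.

For $y\in\F^N$ and $z\in(\F^N)^{r-1}$, let
$$\Phi(y,z)=f^{\otimes r}\big(M^{-1}(y,z)\big)\,,\qquad\Psi(y,y')=\int\Phi(y,z)\Phi(y',z)\,d\mu^{\otimes(r-1)}(z)\,.$$
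We have $T_U(f)=\int\Phi(y,z)f(y)f^{\otimes(r-1)}(z)\,d\mu^{\otimes r}$. Two applications of the Cauchy--Schwarz inequality give
$$T_U(f)^4\le\Big(\iint\Psi(y,y')f(y)f(y')\,d\mu\,d\mu\Big)^2\le\iint\Psi(y,y+h)^2\,d\mu(y)\,d\mu(h)\,.$$
Let $\Gamma(h,u)=\int f(y)f(y+h)(-1)^{u\cdot y}d\mu(y)$, which satisfies $|\Gamma|\le1$. The change of variables $(y,z)=Mx$ shows that the Fourier transform of $y\mapsto\Psi(y,y+h)$ is $u\mapsto\prod_i\Gamma(\beta_ih,\alpha_iu)$. By Plancherel's identity, keeping only the factors $j$ and $j'$,
$$T_U(f)^4\le\iint\Gamma(h,u)^2\,\Gamma(\beta_{j'}h,u)^2\,d\mu(h)\,d\nu(u)\,.$$
If $\beta_{j'}=1$, expanding $\Gamma^4$ and integrating over $u$ shows that the right-hand side is $\|f\|_{U^3}^8\le\eps^8$. If $\beta_{j'}=0$, we use $\Gamma(h,u)=\int\hat f(v)\hat f(u+v)(-1)^{v\cdot h}d\nu(v)$ and Plancherel's identity again:
$$\int\Gamma(h,u)^2d\mu(h)=\int\hat f(v)^2\hat f(u+v)^2d\nu(v)\le\eps^2\,,\qquad\int\Gamma(0,u)^2d\nu(u)=\|f\|_4^4\le\eps^2\,.$$
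In both cases $T_U(f)^4\le\eps^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:clt}]
For $x_1,\ldots,x_p\in\F^n$, the tuple $(Ax_i+b)_i$ is uniform on $U^N$, where $U$ is spanned by the all-ones vector and the $n$ rows of the matrix with columns $x_i$. Let $U$ have dimension $r$ and contain the all-ones vector. The number of tuples that give rise to it is $c_U2^{rn}$, where $1-2^{p-n}\le c_U\le1$, by a union bound over the hyperplanes of $U$. Therefore
$$\E S(f)^p=\sum_Uc_U\,T_U(f)\,.$$
If $b=0$, the all-ones vector is omitted, and the same formula holds with a sum over all subspaces. In both cases every pairing appears, and there are $\E\cG^p$ of them. The other terms are bounded by Lemma~\ref{LEM:T}, and their number depends only on $p$. For a pairing, the error $(1-c_U)\|f\|_2^p$ is at most $2^{p-n}\|f\|_2^2\le2^p\|f\|_\infty^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PRO:trunc}]
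Write $f=f_\lo+f_\hi$, where $\hat f_\lo=\hat f\one_B$. By \eqref{EQ:poisson}, $\E|S_0(f_\lo)|\le\|\hat f_\lo\|_1\to0$, whether or not $b=0$. We also have $\|\hat f_\hi\|_\infty\to0$, so $S_0(f)-S(f_\hi)$ tends to $0$ in $L^1$. Moreover $\|f_\hi\|_\infty\le\|f\|_\infty+\|\hat f_\lo\|_1\to0$.

Let $U\subset\F^8$ be the space that defines the Gowers norm, with first coordinate $\omega=000$. Then
$$\|f_\hi\|_{U^3}^8=T_U(f,f_\hi,\ldots,f_\hi)-T_U(f_\lo,f_\hi,\ldots,f_\hi)\,.$$
The set $\{000,100,010,001\}$ and its complement are bases of $U$, so $\|f_\hi\|_{U^3}\le\|f_\hi\|_2\le1$. The Gowers--Cauchy--Schwarz inequality $|T_U(f_1,\ldots,f_8)|\le\prod_i\|f_i\|_{U^3}$ \citep{Gow01} then bounds the first term by $\|f\|_{U^3}$. We write the second term on the Fourier side, and fix the argument of $\hat f_\lo$. The sets $\{100,010,001\}$ and $\{110,101,111\}$ are linear bases of $\F^3$. By the Cauchy--Schwarz inequality, the integral over the three remaining variables is at most $\|\hat f_\hi\|_\infty\|\hat f_\hi\|_2^6$. The second term is thus at most $\|\hat f_\lo\|_1\|\hat f_\hi\|_\infty$ in absolute value.

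Hence $\eps(f_\hi)\to0$, while $\|f_\hi\|_2^2\to\kappa$. By Theorem~\ref{THM:clt}, all the moments of $S(f_\hi)$ converge to those of $\sqrt\kappa\,\cG$. This gives convergence in law and uniform integrability.
\end{proof}

The remaining proofs use two elementary sets of estimates.

\paragraph{Gowers norms of product functions.}
There is a continuous function $c_k:(0,1)\to(0,1)$ such that $g(u)=t^{|u|}$ satisfies, for either of our two measures,
\begin{equation}
\label{EQ:prod}
\|g\|_{U^3}\le c_k(t)^m\|g\|_2\,.
\end{equation}
Indeed, the ratio of the two norms does not depend on the normalization of the measure, and is multiplicative over blocks. For one block, $\|g\|_{U^3}^8$ is the inner product of two functions of $(u_0,\ldots,u_3)$, namely the products over $\omega\in\{000,100,010,001\}$ and over the other four vertices. Both have $L^2$ norm $\|g\|_2^4$. At $(0,e,0,0)$ with $e\ne0$, they take the distinct values $t$ and $t^3$, so the Cauchy--Schwarz inequality is strict.

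\paragraph{Sizes of spheres.}
By Stirling's formula, uniformly in $w$,
\begin{equation}
\label{EQ:stirling}
\log\nu_w=mH(w/m)-n\log2+O(\log n)\,,\qquad\log\mu_w=n\log2-mD(w/m)+O(\log n)\,.
\end{equation}
The ratio $|W_{w+1}|/|W_w|=K(m-w)/(w+1)$ decreases with $w$.

Let $\Delta=\Delta_s^-$ with $s>0$. Then $w_n/m\to\delta_s$, so that $\nu_{w_n+j}/\nu_{w_n}\to\theta^{-sj}$ for fixed $j$. In particular $\nu_{w_n}$ and $\nu_{w_n-1}$ are of order $1$. For fixed $t\ge0$, the sequence $\nu_w\theta^{tw}$ is log-concave, and its ratios near $w_n$ tend to $\theta^{t-s}$. There are thus constants $C$ and $c<1$ such that, for large $n$ and all $J\ge0$,
\begin{equation}
\label{EQ:dual}
\sum_{w\le w_n-J}\nu_w\theta^{tw}\le Cc^J\theta^{tw_n}\ \text{ if }t<s\,,\qquad\sum_{w\ge w_n+J}\nu_w\theta^{tw}\le Cc^J\theta^{tw_n}\ \text{ if }t>s\,.
\end{equation}
The case $t=0$ shows that $\sum_{w<w_n}\sqrt{\nu_w}=O(1)$ for every $\Delta>1/k$.

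Let $\pi<1$ and $\Delta=\Delta_s^+$. Then $z_n/m\to\eta_s$ and $\mu_{z_n-j}/\mu_{z_n}\to\zeta^{-sj}$, while $F_{z_n-j}=\zeta^jF_{z_n}$. In the same way, $\mu_{z_n}$ and $\mu_{z_n+1}$ are of order $1$, and
\begin{equation}
\label{EQ:primal}
\sum_{w\ge z_n+J}\mu_wF_w^t\le Cc^JF_{z_n}^t\ \text{ if }t<s\,,\qquad\sum_{w\le z_n-J}\mu_wF_w^t\le Cc^JF_{z_n}^t\ \text{ if }t>s\,.
\end{equation}
Finally, it follows from the definitions that
\begin{equation}
\label{EQ:binom}
\nu_w\theta^{2w}=\sigma^2\,\Pn(\Bin(m,\delta_2)=w)\,,\qquad\mu_wF_w^2=\sigma^2\,\Pn(\Bin(m,\eta_2)=w)\,.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{THM:gauss}]
By Lemma~\ref{LEM:rep}, and since $\sigma\ge2^{-n/2}$, we may replace $L-1$ by $S_0(F)$. Let $F'(y)=F(y)\one\{\mu_{|y|}<1\}$ and $f=(F-F')/\sigma$. We first show that
\begin{equation}
\label{EQ:Fprime}
\|F'\|_1+\|F'\|_2=o(\sigma)\,,\qquad\|f\|_\infty\to0\,.
\end{equation}
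In the first two cases $\Delta<\Delta_2^+$, by Lemma~\ref{LEM:order}. By \eqref{EQ:stirling}, there is $c>0$ such that $\mu_w\ge e^{cn}$ whenever $|w/m-\eta_2|\le c$. The other values of $w$ have exponentially small total probability under $\Bin(m,\eta_2)$. By \eqref{EQ:binom}, $\|F'\|_2/\sigma$ is exponentially small, and so is $F_w/\sigma$, uniformly over all $w$ with $\mu_w\ge1$. The support of $F'$ has measure at most $m+1$, so $\|F'\|_1\le\sqrt{m+1}\,\|F'\|_2$. This proves \eqref{EQ:Fprime}. In the third case we take $\pi=1$. Then $F$ is supported on $W_m$ and $\mu_m=\E Z\to\infty$, so $F'=0$ for large $n$, and $\|f\|_\infty=(\E Z)^{-1/2}$.

Since $0\le f\le F/\sigma$, we have $\|f\|_2\le1$ and $\|f\|_{U^3}\le\|F\|_{U^3}/\sigma$. The last quantity tends to $0$, by the Fourier expression of the Gowers norm and \eqref{EQ:prod} applied to $|\hat F|$.

Let $B=\{u:|u|<w_n\}$. By \eqref{EQ:binom}, $\max_w\sqrt{\nu_w}\,\theta^w=O(\sigma m^{-1/4})$. Therefore
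$$\|\hat F\one_{B^c}\|_\infty=\theta^{w_n}\le\sqrt{\nu_{w_n}}\,\theta^{w_n}=o(\sigma)\,,\qquad\|\hat F\one_B\|_1\le O(\sigma m^{-1/4})\sum_{w<w_n}\sqrt{\nu_w}=o(\sigma)\,.$$
Moreover $\|\hat F\one_{B^c}\|_2^2=\sigma^2\kappa_n$, where $\kappa_n=\Pn(\Bin(m,\delta_2)\ge w_n)$. If $\Delta>\Delta_2^-$, then $w_n/m$ tends to a limit smaller than $\delta_2$, and $\kappa_n\to1$. If $m=\Delta_2^-n+o(\sqrt n)$, then \eqref{EQ:stirling} and $H'(\delta_2)>0$ give $w_n=\delta_2m+o(\sqrt n)$, and $\kappa_n\to1/2$.

Replacing $F$ by $F-F'$ changes each of these three norms by $o(\sigma)$, because of \eqref{EQ:Fprime}, $\|\widehat{F'}\|_\infty\le\|F'\|_1$ and $\nu(B)=O(1)$. Proposition~\ref{PRO:trunc} thus applies to $f$. We conclude with $\E|S_0(F)/\sigma-S_0(f)|\le2\|F'\|_1/\sigma\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LEM:poisson}]
In both cases $\beta=1-\delta/\delta_0$ satisfies $0<|\beta|<1$. Fix $t\ge2$, and let $y_1,\ldots,y_t$ be independent and uniform on spheres of radii $w+O(1)$. Each $y_i$ can be coupled with a vector of law $\tau_\delta^{\otimes m}$, so that they differ in $o(m)$ blocks in probability. By the law of large numbers, $|y_1+\cdots+y_t|/m$ tends in probability to $\delta_0(1-\beta^t)$. This differs from $\delta=\delta_0(1-\beta)$, so for every fixed $C$,
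\begin{equation}
\label{EQ:sum}
\Pn\big(w-C\le|y_1+\cdots+y_t|\le w+C\big)\to0\,.
\end{equation}

We show that the joint factorial moments converge. For the variables $R_{w+j,e}$, such a moment is a sum over tuples $u_1,\ldots,u_p$ of distinct vectors in prescribed spheres. The summand is the probability that $A^\top u_i=0$ and $u_i\cdot b=e_i$ for all $i$, with prescribed $e_i$. The sizes of the spheres tend to infinity, so a fraction $1-o(1)$ of all tuples are linearly independent. Each of these contributes $2^{-(n+1)p}$, and their total tends to the required product of factors $\lambda_j/2$.

A dependent tuple is determined by a maximal independent subfamily, of size $r<p$, and by one of $O(1)$ patterns of linear combinations. It contributes at most $2^{-nr}$. As the $u_i$ are distinct and nonzero, one of them is a sum of $t\ge2$ members of the subfamily. The spheres have size $O(2^n)$, so by \eqref{EQ:sum} there are $o(2^{nr})$ such tuples. Their contribution vanishes.

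For the variables $Z_{w+j}$, we sum over distinct points $x_1,\ldots,x_p$ the probability that each $Ax_i+b$ lies in a prescribed sphere. There are $(1-o(1))2^{np}$ affinely independent tuples. Their images are independent and uniform, which gives the product of the $\lambda_j$. There are $O(2^{nr})$ tuples with a maximal affinely independent subfamily of size $r<p$. In such a tuple, one point is a sum of an odd number $t\ge3$ of members of the subfamily, and its image is the sum of their images. Each sphere has uniform probability $O(2^{-n})$, so by \eqref{EQ:sum} the tuple contributes $o(2^{-nr})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:stable}]
By Lemma~\ref{LEM:rep}, we may work with uniform $(A,b)$. If $\Delta<1/k$, a relation exists with probability at most $2^{km-n}\to0$, and \eqref{EQ:poisson} gives the first claim.

For the second claim, \eqref{EQ:poisson} reads $S_0(F)=\sum_{w\ge1}(-\theta)^w(R_{w,0}-R_{w,1})$. Fix $J\ge1$. By \eqref{EQ:dual} with $t=0$, the terms with $w\le w_n-J$ all vanish with probability at least $1-Cc^J$. By \eqref{EQ:basic}, and \eqref{EQ:dual} with $t=2$, the sum of the terms with $w\ge w_n+J$ has second moment at most $Cc^J\theta^{2w_n}$. By Lemma~\ref{LEM:poisson}, the sum of the other terms, divided by $\theta^{w_n}$, converges to $\sum_{|j|<J}\theta^j(P_j-P'_j)$. The signs $(-1)^w$ play no role, by symmetry. The full series converges almost surely, because $\sum_{j<0}\theta^{-sj}$ and $\sum_{j\ge0}\theta^{(2-s)j}$ are finite. It remains to let $J\to\infty$.

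For the third claim, write $S_0(F)=\sum_wF_w(Z_w-\mu_w)$, and use \eqref{EQ:basic} with \eqref{EQ:primal}. The sum over $w\ge z_n+J$ has $L^1$ norm at most $2Cc^JF_{z_n}$, since $s>1$. The sum over $w\le z_n-J$ has second moment at most $Cc^JF_{z_n}^2$, since $s<2$. The two tails of the limiting series are small for the same reasons, and we conclude as before with Lemma~\ref{LEM:poisson}.

The last claim is Lemma~\ref{LEM:poisson} for $Z=Z_m$, with $\delta=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:L1}]
The upper bound follows from \eqref{EQ:basic}, as $S_0$ vanishes on constants. For the lower bound, duality in finite dimension gives a function $g$ such that
$$\hat g(0)=0\,,\qquad\max\{\|g\|_\infty,\|g\|_2,\|\hat g\|_\infty\}\le1\,,\qquad\int fg\,d\mu=\|f\|_*\,.$$
Let $Y=S(g)$, so that $\E[S_0(f)Y]=\|f\|_*$ and $\E Y^2\le1$, by \eqref{EQ:basic}. The variables $g(Ax+b)$ are centered. The images of any three distinct points $x$ are independent, and so are those of four distinct points unless these sum to zero. In that last case, the product of the four variables has mean $2^{-3n}\|\hat g\|_4^4$. Hence
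$$\E Y^4\le\|g\|_4^4+3\|g\|_2^4+\|\hat g\|_4^4\le5\,.$$
Three-wise independence also gives, for all $x$ and $y$,
$$\E[Y^2\mid Ax+b=y]\le g(y)^2+\|g\|_2^2\le2\,.$$
By \eqref{EQ:poisson}, $\E[Y^2\mid A]$ is the sum of $\hat g(v)^2$ over the relations $v$. The events $\{A^\top v=0\}$, $v\ne0$, are pairwise independent, so for $u\ne0$,
$$\E[Y^2\mid A^\top u=0]\le\hat g(u)^2+\|\hat g\|_2^2\le2\,.$$

Write $Y=Y'+Y''$, where $Y'$ is the projection of $Y$ on $[-3/2,3/2]$. Then $|Y''|\le Y^2/6$. For any function $h$, the three displays above give respectively
\begin{align*}
|\E[S_0(h)Y'']|&\le\tfrac16\|h\|_2\sqrt{\E Y^4}\le\tfrac12\|h\|_2\,,\\
|\E[S_0(h)Y'']|&\le\tfrac16\E[S(|h|)Y^2]+\tfrac16|\hat h(0)|\,\E Y^2\le\tfrac12\|h\|_1\,,\\
|\E[S_0(h)Y'']|&\le\tfrac16\sum_{u\ne0}2^{-n}|\hat h(u)|\,\E[Y^2\mid A^\top u=0]\le\tfrac12\|\hat h\|_1\,.
\end{align*}
Applying these bounds to the pieces of a decomposition of $f$ shows that $|\E[S_0(f)Y'']|\le\frac12\|f\|_*$. Therefore
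$$\|f\|_*=\E[S_0(f)Y']+\E[S_0(f)Y'']\le\tfrac32\E|S_0(f)|+\tfrac12\|f\|_*\,,$$
which is the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:adv}]
We use that $\|F\|_*\ge\int Fg\,d\mu$ whenever $\hat g(0)=0$ and $\|g\|_\infty,\|g\|_2,\|\hat g\|_\infty\le1$. Let $I$ be a set of positive integers with $\sum_{w\in I}\nu_w\le1$. The function defined by $\hat g(u)=(-1)^{|u|}\one\{|u|\in I\}$ meets these conditions, so
\begin{equation}
\label{EQ:lower}
\|F\|_*\ge\sum_{w\in I}\nu_w\theta^w\,.
\end{equation}

Let $\Delta<\Delta_1^-$. We have $\|F\|_*\le\|\hat F\|_1=2^{-n}(1+\pi)^m$, and $\nu_w\theta^w=\|\hat F\|_1\Pn(\Bin(m,\delta_1)=w)$. By \eqref{EQ:stirling}, the set $I=\{w:|w/m-\delta_1|\le c\}$ is allowed in \eqref{EQ:lower} for a small $c>0$. Hence $\|F\|_*\sim2^{-n}(1+\pi)^m$, and the first claim follows from Theorem~\ref{THM:L1} and Lemma~\ref{LEM:rep}. Since $\dtv$ is nondecreasing in $m$, it also follows that $2^n\dtv$ is exponentially large for every $\Delta>0$. The error term in Lemma~\ref{LEM:rep} is thus always negligible, and $\dtv\asymp\|F\|_*$.

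Let $\Delta=\Delta_s^-$ with $1<s<2$. Taking $\hat f_3=\hat F\one\{|u|<w_n\}$ and $f_2=F-f_3$ gives $\|F\|_*=O(\theta^{w_n})$, by \eqref{EQ:dual} with $t=1$ and $t=2$. The matching lower bound is \eqref{EQ:lower} with $I=\{w_n-1\}$.

The third claim is contained in Theorem~\ref{THM:gauss}.

The fourth range is empty if $\pi=1$, so let $\pi<1$ and $\Delta=\Delta_s^+$ with $1<s<2$. Taking $f_1=F\one\{|y|>z_n\}$ and $f_2=F-f_1$ gives $\|F\|_*=O(F_{z_n})$, by \eqref{EQ:primal}. In particular $2^nF_{z_n}\to\infty$. For $w=z_n+1$ we have $\mu_w<1$, so the function $g=\one_{W_w}-2^{-n}\mu_w$ meets the conditions above. It yields $\|F\|_*\ge\mu_w(F_w-2^{-n})$, which is of order $F_{z_n}$.

Finally, let $\Delta>\Delta_1^+$. Choose $\eta\in(\delta_0,\eta_1)$ with $\Delta D(\eta)>\log2$, and test whether some point avoids at least $\eta m$ flats. Under $\Pu$, this has probability at most $\sum_{w\ge\eta m}\mu_w$, which tends to $0$ by \eqref{EQ:stirling}. Under $\Pp$, the variable $w(x^*)$ has law $\Bin(m,\eta_1)$, so the probability tends to $1$.
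\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:codes}]
We use our notation with $k=1$, $m=N$ and $b=0$. With probability tending to $1$, both $A$ and the $(N-n)\times N$ matrix have full rank. Given this, the image of the first and the kernel of the second are uniform subspaces of dimension $n$. As $\E X=\mu_\ell$, it suffices to apply Proposition~\ref{PRO:trunc} to $f=\one_{W_\ell}/\sqrt{\mu_\ell}$.

We have $\|f\|_2=1$, and $\|f\|_\infty\to0$ because $h_2(\gamma)+h_2(\delta)>1$. Let $t=\sqrt{\ell/(N-\ell)}$, which has a limit in $(0,1)$, and let $g(y)=t^{|y|-\ell}/\sqrt{\mu_\ell}$. Then $0\le f\le g$, and $\|g\|_2^2=1/\Pn(\Bin(N,\ell/N)=\ell)\le N+1$. By \eqref{EQ:prod}, $\|f\|_{U^3}\le\|g\|_{U^3}\to0$.

The transform $\hat f$ takes a constant value $a_w$ on $W_w$, and $p_w=\nu_wa_w^2$ is a probability distribution on $\{0,\ldots,N\}$. The transition operator of the simple random walk on the cube multiplies $\hat f(u)$ by $1-2|u|/N$. Hence $\sum_wp_w(1-2w/N)^j$ is the probability that this walk, started in $W_\ell$, is in $W_\ell$ after $j$ steps. For fixed $j$, each step lowers the weight with probability $\gamma+o(1)$. This probability is therefore $0$ for odd $j$, and tends to $\binom j{j/2}(\gamma(1-\gamma))^{j/2}$ for even $j$. These are the moments of $\xi=2\sqrt{\gamma(1-\gamma)}\sin\Theta$, where $\Theta$ is a uniform angle. Thus $1-2w/N$ converges in law under $p$ to $\xi$. Since $\xi$ has no atoms, $\max_wp_w\to0$.

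Let $B=\{u:\nu_{|u|}<1\}$, the set of $u$ with $|u|<w_n$ or $|u|>N-w_n$. We have
$$\|\hat f\one_{B^c}\|_\infty\le\max_w\sqrt{p_w}\to0\,,\qquad\|\hat f\one_B\|_1\le2\max_w\sqrt{p_w}\sum_{w<w_n}\sqrt{\nu_w}\to0\,.$$
By \eqref{EQ:stirling}, $w_n/N\to\delta$. Therefore $\|\hat f\one_{B^c}\|_2^2\to\Pn(|\xi|\le1-2\delta)=\kappa$, which completes the proof.
\end{proof}

\end{document}
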